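# The Generic Error of Bregman Resolvents, and Sharp Lower Bounds for Operators with a Unique Zero

Claude

*Autonomous unpublished manuscript*

Let $A$ be a maximal monotone operator with zeros on a reflexive Banach space, and let $f$ be a real-valued Legendre function which is bounded on bounded sets. We find the exact limiting error of the resolvents of $A$ relative to $f$ for generic values of the dual starting point $\nabla f(x)$. If $A$ has a unique zero, this gives a necessary and sufficient condition on the pair $(f,A)$ for strong convergence from every starting point. When the zero is unique and the condition fails, there is a dense set of dual starting points for which the lower limit of the error is at least one quarter of its largest possible upper limit. The constant $1/4$ is optimal. In $\ell_2$ the optimal constant is $1/2$.

*Keywords:* Baire category, Bregman projection, ill-posed problem, Legendre function, monotone operator, resolvent, total convexity

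*2020 Mathematics Subject Classification:* Primary 47H05; Secondary 46B20, 47J06, 52A41

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space with dual $X^*$, and $A:X\to2^{X^*}$ is a maximal monotone operator whose zero set $Z=A^{-1}(0^*)$ is nonempty. The function $f:X\to\mathbb R$ is Legendre and bounded on bounded sets. Its Bregman distance is
$$D_f(u,p)=f(u)-f(p)-\langle\nabla f(p),u-p\rangle,$$
and the resolvents of $A$ relative to $f$ are
$$\operatorname{Res}^f_{\lambda A}=(\nabla f+\lambda A)^{-1}\circ\nabla f,\qquad\lambda>0.$$
We call $\nabla f(x)$ the *dual starting point* of the net $\{\operatorname{Res}^f_{\lambda A}(x)\}_{\lambda>0}$. The words "dense" and "generic" always refer to this variable.

Strong convergence of resolvents as $\lambda\to+\infty$ goes back to Browder [4] and Bruck [5] in Hilbert space. In Banach spaces it was studied by Reich [15] for accretive operators, and by Kido [12] and Ibaraki, Kimura and Takahashi [11] for monotone ones. Butnariu, Reich and Sabach [6, Theorem 3.1 and Corollary 4.1] proved that if $f$ is totally convex, then $\operatorname{Res}^f_{\lambda A}(x)$ converges strongly to the Bregman projection of $x$ onto $Z$. Their theorem also covers certain nonmaximal operators. We ask how far total convexity can be weakened *for a given operator*, and how badly convergence can fail without it.

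The known converse statements answer other questions. Those in [13] and [6, Section 5] concern the way in which a sequence of operators approximates $A$. The theorems of Fan and Glicksberg [10] and Vlasov [19] characterize E-spaces (reflexive, strictly convex spaces with the Kadec–Klee property) through best approximation, with the convex set allowed to vary. We know of no earlier necessary and sufficient condition for an individual pair $(f,A)$.

Our answer is expressed by the number
$$\rho(p)=\inf_{\varepsilon>0}\ \sup\{\|u-p\| : \zeta\in Au,\ \|\zeta\|\le\varepsilon,\ D_f(u,p)\le\varepsilon\},\qquad p\in Z. \tag{1}$$
It measures the failure of total convexity along approximate zeros of $A$. If $p$ is the Bregman projection of $x$ onto $Z$, then
$$\limsup_{\lambda\to+\infty}\|\operatorname{Res}^f_{\lambda A}(x)-p\|\le\rho(p),$$
and equality holds generically (Theorem 3.1).

Our other theorems assume that $Z=\{p\}$. In this case strong convergence from every starting point is equivalent to $\rho(p)=0$. If $\rho(p)>0$, then for a dense set of dual starting points even the *lower* limit of the error is at least $\rho(p)/4$, so no choice of parameters $\lambda_n\to+\infty$ restores strong convergence (Theorem 3.2). In $\ell_q$, $1<q<\infty$, the constant improves to $4^{-1+1/q}$. All these constants are optimal (Theorem 5.1). We also show that if $A$ is ill-posed and $f$ is Fréchet differentiable at $p$, then convergence is at best arbitrarily slow, even when $f$ is totally convex (Theorem 3.3). For linear problems this phenomenon is classical; see [8, 18].

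The proofs adapt the category and gliding hump methods associated with the uniform boundedness principle (cf. [1]), with monotonicity taking the place of linearity. Section 2 collects the basic estimates. The main theorems are proved in Section 3. Section 4 applies them to completely continuous operators, to a single linear equation and to renormings. Section 5 contains the examples which show that the constants are optimal.

## 2. Preliminaries

### 2.1. Legendre functions and total convexity.

Put $U=\operatorname{int}\operatorname{dom}f^*$. Since $f$ is Legendre, it is strictly convex and Gâteaux differentiable, and $\nabla f$ is a bijection of $X$ onto $U$ with inverse $\nabla f^*$ (see [2]). Since $f$ is convex and bounded on bounded sets, $\nabla f$ is bounded on bounded sets.

Call a closed ball $B=B(\xi,r)$ in $X^*$ *admissible* if $f^*$ has a finite upper bound $M$ on $B(\xi,2r)$. Then $B\subset U$, and the Fenchel–Young inequality gives
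$$f(u)-\langle\eta,u\rangle\ge r\|u\|-M,\qquad u\in X,\ \eta\in B. \tag{2}$$
As $f^*$ is continuous on $U$, all sufficiently small balls centered at a point of $U$ are admissible.

By (2), the function $D_f(\cdot,p)$ has bounded sublevel sets. It is weakly lower semicontinuous and vanishes only at $p$. Hence
$$D_f(u_n,p)\to0\quad\Longrightarrow\quad u_n\rightharpoonup p. \tag{3}$$
The function $f$ is *totally convex at* $p$ exactly when the convergence in (3) is always strong [16, Proposition 2.2]. Equivalently, the finite number
$$\rho_f(p)=\inf_{\varepsilon>0}\ \sup\{\|u-p\|:D_f(u,p)\le\varepsilon\}$$
is zero. Clearly $\rho(p)\le\rho_f(p)$ for $p\in Z$.

### 2.2. Resolvents in the dual variable.

The operator $\nabla f+\lambda A$ is strictly monotone and maximal monotone [17]. Since $Z\ne\emptyset$, its range contains $U$ (see [3, Section 3] and [6, Section 4]). For $\xi\in U$ we may therefore define
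$$R_\lambda\xi=(\nabla f+\lambda A)^{-1}\xi,\qquad P\xi=\operatorname*{argmin}_{z\in Z}\,\{f(z)-\langle\xi,z\rangle\}.$$
If $\xi=\nabla f(x)$, then $R_\lambda\xi=\operatorname{Res}^f_{\lambda A}(x)$, and $P\xi$ is the Bregman projection of $x$ onto the closed convex set $Z$. A point $p\in Z$ equals $P\xi$ if and only if
$$\langle\xi-\nabla f(p),z-p\rangle\le0\qquad\text{for all }z\in Z. \tag{4}$$

We now derive the inequality on which all our estimates rest. Let $p\in Z$, $\zeta\in Au$, $t\in[0,1]$ and $w=p+t(u-p)$. Whenever $\zeta'\in Av$, monotonicity gives
$$\langle\zeta',w-v\rangle=(1-t)\langle\zeta',p-v\rangle+t\langle\zeta',u-v\rangle\le t\langle\zeta,u-v\rangle. \tag{5}$$
Take $\eta\in U$, $v=R_\lambda\eta$ and $\zeta'=(\eta-\nabla f(v))/\lambda$. Using $\langle\nabla f(v),w-v\rangle\le f(w)-f(v)$ and writing $\nu=\eta-\nabla f(p)$, we obtain
$$\langle\nu,v-p\rangle\ge D_f(v,p)+\langle\nu,w-p\rangle-D_f(w,p)-\lambda t\|\zeta\|\,\|u-v\|. \tag{6}$$
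For $t=0$ this reads
$$D_f(R_\lambda\eta,p)\le\langle\eta-\nabla f(p),R_\lambda\eta-p\rangle. \tag{7}$$

**Proposition 2.1.** *Let $B$ be an admissible ball.*

(i) *The set $\{R_\lambda\eta:\lambda>0,\ \eta\in B\}$ is bounded.*

(ii) *If $\lambda_n\to+\infty$ and $\eta_n\in B$, then there are $\zeta_n\in A(R_{\lambda_n}\eta_n)$ with $\zeta_n\to0^*$.*

(iii) *For every $\phi\in X^*$,*
$$\limsup_{\lambda\to+\infty}\ \sup_{\eta\in B}\langle\phi,R_\lambda\eta\rangle\le\sup_{z\in Z}\langle\phi,z\rangle.$$

(iv) *Each $R_\lambda$ is norm-to-weak continuous on $U$.*

**Proof.** For $v=R_\lambda\eta$, inequality (7) says that $f(v)-\langle\eta,v\rangle\le f(p)-\langle\eta,p\rangle$. Thus (i) follows from (2). In (ii), take $\zeta_n=(\eta_n-\nabla f(R_{\lambda_n}\eta_n))/\lambda_n$.

The graph of a maximal monotone operator is sequentially closed for weak convergence in $X$ and strong convergence in $X^*$. Applied to $A$, this shows that every weak subsequential limit of $R_{\lambda_n}\eta_n$ in (ii) lies in $Z$, which gives (iii). Applied to $\nabla f+\lambda A$, together with (i), it gives (iv). $\square$

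### 2.3. Test sequences.

A *test sequence of size $d$ at* $p\in Z$ is a sequence of the form
$$y_n=\tau_n(u_n-p),\qquad \tau_n\in[0,1],\quad \zeta_n\in Au_n,\quad\zeta_n\to0^*,$$
with $\|y_n\|\to d<\infty$. It is *flat* if $D_f(p+y_n,p)\to0$. By (1), there is a flat test sequence of size $\rho(p)$, with $\tau_n=1$.

When $Z=\{p\}$, we call $A$ *well-posed* if $\zeta_n\in Au_n$ and $\zeta_n\to0^*$ imply $u_n\to p$, and *ill-posed* otherwise. If $A$ is ill-posed, then for every sufficiently small $d>0$ there is a test sequence with $\|y_n\|=d$ for all $n$.

**Proposition 2.2.** *Let $\{y_n\}$ be a test sequence at $p\in Z$.*

(i) *If it is flat, or if $Z=\{p\}$, then $y_n\rightharpoonup0$.*

(ii) *For every admissible ball $B$ there are numbers $\varepsilon_n\ge0$ tending to zero such that, for all $\eta\in B$, $\lambda>0$, $t\in[0,1]$ and $n$,*
$$\langle\eta-\nabla f(p),R_\lambda\eta-p\rangle\ge t\langle\eta-\nabla f(p),y_n\rangle-D_f(p+ty_n,p)-\lambda t\varepsilon_n. \tag{8}$$

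**Proof.** For every $v\in X$ we have $\tau_n\|u_n-v\|\le\|y_n\|+\|v-p\|$. Hence (8) follows from (6), with $t\tau_n$ in place of $t$ and
$$\varepsilon_n=\|\zeta_n\|\Big(\|y_n\|+\sup_{\lambda>0,\,\eta\in B}\|R_\lambda\eta-p\|\Big).$$

For a flat sequence, (i) is (3). In general, if $y$ is a weak subsequential limit of $\{y_n\}$, then (5) yields $\langle\zeta',p+y-v\rangle\le0$ whenever $\zeta'\in Av$. By maximality, $p+y\in Z$. So $y=0$ if $Z=\{p\}$. $\square$

### 2.4. A gliding hump.

Suppose that $y_n\rightharpoonup0$ in $X$, $b_n\rightharpoonup0^*$ in $X^*$ and $\langle b_n,y_n\rangle\to d$. Fix $\nu_0\in X^*$ and numbers $c_k>0$ with $\sum_{k\ge1}c_k\le1$. For indices $n_1<n_2<\cdots$, put
$$\nu_k=\nu_0+\sum_{j=1}^kc_jb_{n_j},\qquad\nu=\lim_{k\to\infty}\nu_k,$$
and consider the conditions
$$|\langle\nu_{k-1},y_{n_k}\rangle|\le\frac{c_k}k,\qquad|\langle b_{n_k},y_{n_j}\rangle|\le\frac{c_j}j\quad(1\le j<k). \tag{9}$$

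**Proposition 2.3.** *Once $n_1,\dots,n_{k-1}$ are fixed, (9) holds for all sufficiently large $n_k$. If (9) holds for every $k$, then $\langle\nu,y_{n_k}\rangle/c_k\to d$.*

**Proof.** The first assertion follows from weak convergence. For the second, observe that
$$|\langle\nu,y_{n_k}\rangle-c_k\langle b_{n_k},y_{n_k}\rangle|\le\frac{c_k}k+\sum_{j>k}c_j\frac{c_k}k\le\frac{2c_k}k.\qquad\square$$

## 3. Lower Bounds for the Error of the Resolvent

For $\xi\in U$, define
$$E(\xi)=\limsup_{\lambda\to+\infty}\|R_\lambda\xi-P\xi\|,\qquad \widehat E(\xi)=\limsup_{\lambda\to+\infty,\ \eta\to\xi}\|R_\lambda\eta-P\xi\|.$$
The value $\eta=\xi$ is allowed in the second limit, so $E\le\widehat E$. None of the results of this section assumes total convexity.

**Theorem 3.1.** *Let $A$ be maximal monotone with $Z\neq\emptyset$, and let $f:X\to\mathbb R$ be Legendre and bounded on bounded sets.*

(i) *For every $\xi\in U$, we have $R_\lambda\xi\rightharpoonup P\xi$ and $E(\xi)\le\widehat E(\xi)=\rho(P\xi)$.*

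(ii) *The equality $E(\xi)=\rho(P\xi)$ holds on a dense $G_\delta$ subset of $U$.*

(iii) *If $Z=\{p\}$, then the following are equivalent:*

- (a) *$\operatorname{Res}^f_{\lambda A}(x)\to p$ strongly for every $x\in X$;*
- (b) *$R_\lambda\xi\to p$ strongly for all $\xi$ in a nonmeager subset of $U$;*
- (c) *if $\zeta_n\in Au_n$, $\zeta_n\to0^*$ and $D_f(u_n,p)\to0$, then $u_n\to p$.*

**Proof.** We divide the proof into three claims. In the first two, we fix $\xi\in U$ and write $p=P\xi$ and $\nu=\xi-\nabla f(p)$.

*Claim 1: $R_\lambda\xi\rightharpoonup p$ and $\widehat E(\xi)\le\rho(p)$.* Let $\lambda_n\to+\infty$, $\eta_n\to\xi$ and $v_n=R_{\lambda_n}\eta_n$. By (7),
$$D_f(v_n,p)\le\langle\nu,v_n-p\rangle+\|\eta_n-\xi\|\,\|v_n-p\|.$$
By (4) and Proposition 2.1(i), (iii), the upper limit of the right-hand side is at most zero. Thus $D_f(v_n,p)\to0$, and $v_n\rightharpoonup p$ by (3). Proposition 2.1(ii) and (1) now give $\limsup_n\|v_n-p\|\le\rho(p)$.

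*Claim 2: If there is a flat test sequence of size $d$ at $p$, then $\widehat E(\xi)\ge d$.* We may assume $d>0$. Let $\{y_n\}$ be such a sequence, and choose unit functionals $a_n$ with $\langle a_n,y_n\rangle=\|y_n\|$. Let $B=B(\xi,r)$ be admissible, and set
$$\gamma(\lambda)=\sup_{\eta\in B}\langle\nu,R_\lambda\eta-p\rangle.$$
By (4) and Proposition 2.1(iii), $\limsup_{\lambda\to+\infty}\gamma(\lambda)\le0$. Applying (8) with $t=1$ at the point $\xi+ra_n$, we get
$$\gamma(\lambda)+r\sup_{\eta\in B}\|R_\lambda\eta-p\|\ge\langle\nu,y_n\rangle+r\|y_n\|-D_f(p+y_n,p)-\lambda\varepsilon_n.$$
For fixed $\lambda$, the right-hand side tends to $rd$ as $n\to\infty$. Consequently,
$$\liminf_{\lambda\to+\infty}\ \sup_{\eta\in B}\|R_\lambda\eta-p\|\ge d.$$
Since $r$ can be arbitrarily small, the claim follows.

Claim 1 and Claim 2 with $d=\rho(p)$ prove (i). Every $p\in Z$ equals $P(\nabla f(p))$, so the two claims also show that
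$$\text{every flat test sequence at }p\in Z\text{ has size at most }\rho(p). \tag{10}$$

*Claim 3: The set $\{\xi\in U:E(\xi)<\rho(P\xi)\}$ is meager.* Let $\iota_Z$ be the indicator function of $Z$. The convex function $(f+\iota_Z)^*\le f^*$ is continuous on $U$, and its subdifferential there is $P$. A continuous convex function on an open convex subset of a reflexive space is Fréchet differentiable on a dense $G_\delta$ set, and its subdifferential is norm-to-norm upper semicontinuous at each point of that set [14, Chapter 2]. Hence $P$ is norm continuous at every point of a dense $G_\delta$ set $G\subset U$.

It suffices to show that, for rationals $0<\alpha<\beta$ and positive integers $m$, the set
$$F=\{\xi\in G:\rho(P\xi)>\beta,\ \ \|R_\lambda\xi-P\xi\|\le\alpha\text{ for all }\lambda\ge m\}$$
is nowhere dense. Suppose that it is not. Then there are $\xi\in F$ and an open neighborhood $V\subset U$ of $\xi$ such that $F\cap V$ is dense in $V$. Shrinking $V$, we may assume that $\|P\eta-P\xi\|\le\beta-\alpha$ on $V$. Then
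$$\|R_\lambda\eta-P\xi\|\le\beta,\qquad\eta\in F\cap V,\ \lambda\ge m.$$
By Proposition 2.1(iv) and the weak lower semicontinuity of the norm, this inequality extends to all $\eta\in V$. Therefore $\widehat E(\xi)\le\beta<\rho(P\xi)$, contrary to (i).

Claim 3 and Baire's theorem give (ii). Finally, (c) means that $\rho(p)=0$. Thus (c) implies (a) by (i), (a) implies (b) by Baire's theorem, and (b) implies (c) by (ii). $\square$

Condition (c) holds if $f$ is totally convex at $p$, or if $A$ is well-posed, but it requires neither. For example, on a product space let $f(u_1,u_2)=f_1(u_1)+f_2(u_2)$ and $A=A_1\times A_2$. It is then enough that $f_1$ be totally convex and $A_2$ be well-posed. Uniqueness of the zero cannot be omitted from (iii): for $A=0$ every resolvent is the identity, while $\rho=\rho_f$.

Theorem 3.1 leaves open whether a suitable sequence of parameters always gives strong convergence. The next theorem shows that it does not.

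**Theorem 3.2.** *Let $A$ and $f$ be as in Theorem 3.1, with $Z=\{p\}$ and $\rho(p)>0$. Then, for all $\eta$ in a dense subset of $U$,*
$$\liminf_{\lambda\to+\infty}\|R_\lambda\eta-p\|\ge\tfrac14\,\rho(p).$$
*For these $\eta$, no sequence $\{R_{\lambda_n}\eta\}$ with $\lambda_n\to+\infty$ converges strongly. The constant $1/4$ may be replaced by $4^{-1+1/q}$ if $X=\ell_q$, $1<q<\infty$, and by $1/2$ if $X$ is a Hilbert space.*

**Proof.** Write $\rho=\rho(p)$. Put $s=1$ in the general case, $s=q/(q-1)$ for $\ell_q$, and $s=2$ for a Hilbert space. In each case the asserted constant is $4^{-1/s}$. Let $\{y_n\}$ be a flat test sequence of size $\rho$.

*Claim 1: After passing to a subsequence, there are unit functionals $a_n$, converging weakly to some $a$, such that $\langle a_n,y_n\rangle\to\rho$ and*
$$\Big\|\sum_nt_na_n\Big\|\le\Big(\sum_n|t_n|^s\Big)^{1/s}\qquad\text{for all }(t_n)\in\ell_1. \tag{11}$$
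For $s=1$, take norming functionals of the $y_n$ and use reflexivity.

In $\ell_q$, since $y_n\rightharpoonup0$, we may assume that there are pairwise disjoint finite sets $I_n$ with $\|y_n-y_n1_{I_n}\|\to0$. Take for $a_n$ a norming functional of $y_n1_{I_n}$ supported in $I_n$.

In a Hilbert space, we may assume that the distance from $y_n$ to the span of its predecessors is positive and tends to $\rho$. The Gram–Schmidt process then produces the $a_n$. This proves Claim 1.

Set $b_n=a_n-a$. Then $\|b_n\|\le2$, $b_n\rightharpoonup0^*$ and $\langle b_n,y_n\rangle\to\rho$.

*Claim 2: Every admissible ball $B=B(\xi,r)$ contains a point $\eta$ with $\liminf_{\lambda\to+\infty}\|R_\lambda\eta-p\|\ge4^{-1/s}\rho$.* We use Section 2.4 with $\nu_0=\xi-\nabla f(p)$ and $c_k=c\,2^{-k/s}$, where $c>0$ is so small that $\sum_kc_k\le\min\{1,r/2\}$. Note that
$$\sum_{j\ge k}c_j^s=4c_{k+1}^s. \tag{12}$$

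Put $\lambda_0=0$, and suppose that $\lambda_j$ and $n_j$ have been chosen for $1\le j<k$. Since $Z=\{p\}$, Proposition 2.1(iii) provides $\lambda_k\ge\lambda_{k-1}+1$ such that
$$\langle\nu_{k-1},R_\lambda\eta'-p\rangle\le c_k/k\qquad\text{for all }\eta'\in B,\ \lambda\ge\lambda_k. \tag{13}$$
Next choose $n_k$, larger than the preceding indices, so that (9) holds and
$$D_f(p+y_{n_k},p)+\lambda_k\varepsilon_{n_k}\le c_k/k. \tag{14}$$
Here $\varepsilon_n$ is given by Proposition 2.2(ii). Define
$$\eta=\xi+\sum_kc_kb_{n_k}.$$
Then $\eta\in B$ and $\nu=\eta-\nabla f(p)$.

Let $\lambda\in[\lambda_k,\lambda_{k+1}]$ and $v=R_\lambda\eta$. Below, $o(1)$ denotes quantities tending to zero as $k\to\infty$, uniformly for such $\lambda$. Apply (8) with $t=1$ and $n=n_{k+1}$. By (14) and Proposition 2.3,
$$\langle\nu,v-p\rangle\ge\langle\nu,y_{n_{k+1}}\rangle-\frac{c_{k+1}}{k+1}=c_{k+1}(\rho+o(1)). \tag{15}$$
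On the other hand,
$$\nu=\nu_{k-1}+\sum_{j\ge k}c_ja_{n_j}-\Big(\sum_{j\ge k}c_j\Big)a.$$
Both $c_k$ and $\sum_{j\ge k}c_j$ are constant multiples of $c_{k+1}$, and $\langle a,v-p\rangle=o(1)$ by Theorem 3.1(i). Hence (11), (12) and (13) give
$$\langle\nu,v-p\rangle\le c_{k+1}\big(4^{1/s}\|v-p\|+o(1)\big). \tag{16}$$
The intervals $[\lambda_k,\lambda_{k+1}]$, $k\ge1$, cover $[\lambda_1,+\infty)$, so (15) and (16) prove Claim 2.

Every nonempty open subset of $U$ contains an admissible ball, which gives the density. Since $R_\lambda\eta\rightharpoonup p$, the only possible strong limit of a sequence $\{R_{\lambda_n}\eta\}$ is $p$, and the lower bound excludes it. $\square$

The same construction gives a lower bound which applies to totally convex functions as well.

**Theorem 3.3.** *Let $A$ and $f$ be as in Theorem 3.1, with $Z=\{p\}$.*

(i) *If $A$ is well-posed, then $R_\lambda\eta\to p$ uniformly for $\eta$ in any admissible ball.*

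(ii) *Suppose that $A$ is ill-posed and $f$ is Fréchet differentiable at $p$. Let $\omega$ be any positive function with $\omega(\lambda)\to0$ as $\lambda\to+\infty$. Then, for each $\eta$ in a dense subset of $U$,*
$$\|R_\lambda\eta-p\|\ge\omega(\lambda)\qquad\text{for all sufficiently large }\lambda.$$

**Proof.** Part (i) follows from Proposition 2.1(ii).

For (ii), take a test sequence with $\|y_n\|=d>0$. It is weakly null by Proposition 2.2(i). Passing to a subsequence, choose norming functionals $a_n$ of $y_n$ with $a_n\rightharpoonup a$, and put $b_n=a_n-a$. Given an admissible ball $B(\xi,r)$, let $\nu_0=\xi-\nabla f(p)$ and $L=\|\nu_0\|+r$. Fix $c_k>0$ with $\sum_kc_k\le\min\{1,r/2\}$.

By Fréchet differentiability, there are $t_k\in(0,1]$ such that
$$D_f(p+y,p)\le c_kt_k/k\qquad\text{whenever }\|y\|\le t_kd.$$
Choose an increasing sequence $\lambda_k\to+\infty$ such that $\omega(\lambda)\le c_{k+1}t_{k+1}d/(2L)$ for $\lambda\ge\lambda_k$. Then choose indices $n_k$ satisfying (9) and $\lambda_k\varepsilon_{n_k}\le c_k/k$.

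The point $\eta=\xi+\sum_kc_kb_{n_k}$ lies in $B(\xi,r)$, and $\nu=\eta-\nabla f(p)$ has norm at most $L$. For $\lambda\in[\lambda_{k-1},\lambda_k]$, inequality (8) with $t=t_k$ and $n=n_k$ gives
$$L\|R_\lambda\eta-p\|\ge t_k\langle\nu,y_{n_k}\rangle-\frac{2c_kt_k}k.$$
By Proposition 2.3, for large $k$ the right-hand side is at least $c_kt_kd/2\ge L\omega(\lambda)$. $\square$

## 4. Consequences of the Lower Bounds

We first consider monotone mappings $A:X\to X^*$ which are *completely continuous*, that is, which send weakly convergent sequences to strongly convergent ones. Being continuous and everywhere defined, they are maximal monotone. The standard example is $Au=T^*T(u-p)$, where $T$ is a compact injective linear operator from $X$ into a Hilbert space. Its resolvents are the Tikhonov approximations
$$\operatorname*{argmin}_{u\in X}\Big\{D_f(u,x)+\frac\lambda2\|Tu-Tp\|^2\Big\}.$$
Total convexity at the solution is necessary for every single operator of this kind.

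**Corollary 4.1.** *Let $A:X\to X^*$ be monotone and completely continuous, with a unique zero $p$. Then $\rho(p)=\rho_f(p)$. In particular, $\operatorname{Res}^f_{\lambda A}(x)\to p$ strongly for every $x\in X$ if and only if $f$ is totally convex at $p$.*

**Proof.** If $D_f(u_n,p)\to0$, then $u_n\rightharpoonup p$ by (3), and so $Au_n\to0^*$. Thus $\rho(p)=\rho_f(p)$, and Theorem 3.1(iii) applies. $\square$

If we may choose the operator, one linear equation is enough.

**Corollary 4.2.** *Suppose that $f$ is not totally convex at $p\in X$. Then there are $a\in X^*\setminus\{0^*\}$ and $x\in X$ such that, for*
$$Au=\langle a,u-p\rangle\,a,$$
*the Bregman projection of $x$ onto $A^{-1}(0^*)$ is $p$, and*
$$\liminf_{\lambda\to+\infty}\|\operatorname{Res}^f_{\lambda A}(x)-p\|\ge\tfrac14\,\rho_f(p)>0.$$

**Proof.** Let $\xi_0=\nabla f(p)$. The operator $A_0=\nabla f-\xi_0$ is maximal monotone, has the unique zero $p$, and is the gradient of $D_f(\cdot,p)$. If $D_f(u,p)\le\varepsilon^2$, Ekeland's variational principle [9] provides $u'$ with
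$$\|u'-u\|\le\varepsilon,\qquad D_f(u',p)\le\varepsilon^2,\qquad\|A_0u'\|\le\varepsilon.$$
Hence the number (1) for $A_0$ equals $\rho_f(p)$. Moreover,
$$(\nabla f+\lambda A_0)^{-1}\eta=\nabla f^*\Big(\xi_0+\frac{\eta-\xi_0}{1+\lambda}\Big).$$
By Theorem 3.2, there is $\eta\in U$ such that $a=\eta-\xi_0$ and $z(t)=\nabla f^*(\xi_0+ta)$, $0\le t\le1$, satisfy
$$\liminf_{t\searrow0}\|z(t)-p\|\ge\rho_f(p)/4. \tag{17}$$
In particular, $a\ne0^*$.

Define $A$ as in the statement and put $x=\nabla f^*(\eta)$. By (4), the Bregman projection of $x$ onto $p+\ker a$ is $p$. The point $v_\lambda=\operatorname{Res}^f_{\lambda A}(x)$ satisfies
$$\nabla f(v_\lambda)=\xi_0+t_\lambda a,\qquad t_\lambda=1-\lambda\langle a,v_\lambda-p\rangle.$$
Monotonicity of $\nabla f$ gives $t_\lambda(1-t_\lambda)\ge0$. Also $t_\lambda\neq0$, for otherwise $v_\lambda=p$ and $t_\lambda=1$. Thus $t_\lambda\in(0,1]$ and $v_\lambda=z(t_\lambda)$.

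The function $t\mapsto\langle a,z(t)-p\rangle$ is strictly increasing and vanishes at $0$. Its value at $t_\lambda$ is $(1-t_\lambda)/\lambda$, which tends to zero. Hence $t_\lambda\to0$, and (17) completes the proof. $\square$

Suppose that $X$ is smooth and strictly convex. Then $f=\frac12\|\cdot\|^2$ is Legendre [2], and $D_f(u_n,p)\to0$ exactly when $u_n\rightharpoonup p$ and $\|u_n\|\to\|p\|$. Corollary 4.2 therefore shows that the Kadec–Klee property in [6, Corollary 4.2] is necessary. This remains so if we only ask for a strongly convergent sequence of resolvents, and only for affine operators of rank one. The mere failure of convergence in this special case is a close relative of Vlasov's theorem [19] on discontinuous metric projections.

Our last corollary shows that one small change of norm can destroy convergence for all ill-posed operators with a given solution.

**Corollary 4.3.** *Let $X$ be separable, reflexive and smooth, let $p\ne0$, and let $0<\varepsilon<1$. There is a smooth, strictly convex norm $N$ on $X$ with*
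$$(1+3\varepsilon)^{-1}\|u\|\le N(u)\le(1+\varepsilon)\|u\|,\qquad u\in X,$$
*such that $f=\frac12N^2$ has the following property. If $A$ is maximal monotone and $A^{-1}(0^*)=\{p\}$, then $\operatorname{Res}^f_{\lambda A}(x)$ converges strongly for every $x\in X$ if and only if $A$ is well-posed.*

**Proof.** Rescaling the norm, we may assume that $\|p\|=1$. Let $\phi$ be the norming functional of $p$. By separability, there is a compact injective operator $T:X\to\ell_2$ with $\|T\|\le1$. Writing $t_+=\max\{t,0\}$, put
$$\Phi(u)=\langle\phi,u\rangle^2+\varepsilon\|Tu\|^2+\varepsilon^{-2}(\|u\|-1-\varepsilon)_+^2.$$
This function is continuous, even, strictly convex and Gâteaux differentiable, with $\Phi(0)=0$ and $1\le\Phi(p)\le2$. The set $\{\Phi\le\Phi(p)\}$ lies between the balls about the origin of radii $(1+\varepsilon)^{-1}$ and $1+3\varepsilon$. Its Minkowski functional $N$ is therefore a smooth, strictly convex norm satisfying the stated inequalities, and $N(p)=1$.

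If $A$ is well-posed, apply Theorem 3.3(i). Otherwise, take a test sequence with $\|y_n\|=d\in(0,\varepsilon/2]$. It is weakly null, so $\Phi(t(p+y_n))\to t^2\Phi(p)$ for all $t$ sufficiently close to $1$. Hence $N(p+y_n)\to1$ and $D_f(p+y_n,p)\to0$. By (10), $\rho(p)\ge d>0$, and Theorem 3.1(iii) applies. $\square$

## 5. Optimality of the Constants

We now show that the constants in Theorem 3.2 cannot be increased. This is so even for subdifferentials, and even if a single starting point is requested instead of a dense set.

**Theorem 5.1.** *Let $1<q<\infty$ and $4^{-1+1/q}<\kappa<1$. On $X=\ell_q$ there are a Fréchet differentiable Legendre function $f$, bounded on bounded sets, and a maximal monotone subdifferential $A$, such that $A^{-1}(0^*)=\{0\}$, $\rho(0)=1$ and*
$$\liminf_{\lambda\to+\infty}\|\operatorname{Res}^f_{\lambda A}(x)\|\le\kappa\qquad\text{for every }x\in X.$$
*Thus $4^{-1+1/q}$ is optimal in $\ell_q$, $1/2$ is optimal in $\ell_2$, and $1/4$ is optimal in the class of reflexive spaces.*

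**Proof.** Let $s=q/(q-1)$, so that $X^*=\ell_s$ and $\kappa>4^{-1/s}$. Put $\delta_k=1/k!$ for $k\ge1$. Denote by $e_k$ and $e_k^*$ the unit vectors of $X$ and $X^*$, and by $Q_k$ the projection of $X^*$ onto the coordinates $j\ge k$. Define
$$f(u)=\frac12\sum_{k\ge1}\delta_{k+1}u_k^2+(\|u\|-1)_+^2.$$
This function is strictly convex, Fréchet differentiable and bounded on bounded sets, and $f(u)/\|u\|\to+\infty$ as $\|u\|\to\infty$. Hence $f^*$ is finite everywhere and has a single-valued subdifferential. So $f$ is Legendre and $U=X^*$.

On $X^*$, define
$$\Psi_1(\eta)=\sup_{k\ge1}(|\eta_k|-\delta_k),\qquad\Psi_2(\eta)=\sup_{k\ge1}(\kappa\|Q_k\eta\|-\delta_{k+1}),\qquad\Psi=\max\{\Psi_1,\Psi_2\}.$$
These functions are convex, nonnegative and invariant under changes of sign of the coordinates. Moreover, $\Psi$ is $1$-Lipschitz and $\Psi_2$ is $\kappa$-Lipschitz. Let $A=\partial\Psi^*$. Then $\eta\in Av$ means $v\in\partial\Psi(\eta)$, so $\operatorname{dom}A$ lies in the closed unit ball.

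*Claim 1: $A^{-1}(0^*)=\{0\}$ and $\rho(0)=1$.* We have $\Psi(te_k^*)=0$ for $|t|\le\delta_{k+1}$. Therefore $\partial\Psi(0^*)=\{0\}$.

For $t_k=\delta_k/(1-\kappa)$,
$$\Psi_1(t_ke_k^*)=t_k-\delta_k=\kappa t_k\ge\Psi_2(t_ke_k^*).$$
So the affine minorant $\eta\mapsto\eta_k-\delta_k$ of $\Psi$ is exact at $t_ke_k^*$, that is, $t_ke_k^*\in Ae_k$. Since $t_k\to0$ and $D_f(e_k,0)=\delta_{k+1}/2\to0$, we get $\rho(0)\ge1$. The bound on $\operatorname{dom}A$ gives equality, and Claim 1 is proved.

Now fix $\xi\in X^*$ and put $m_k=|\xi_k|/\delta_k$. For a given $\lambda$, write $v=R_\lambda\xi$ and $\eta=(\xi-\nabla f(v))/\lambda$. Then $v\in\partial\Psi(\eta)$, $\|v\|\le1$ and
$$\xi_k=\delta_{k+1}v_k+\lambda\eta_k.$$
Changing the sign of $\eta_k$ in the subgradient inequality shows that $v_k\eta_k\ge0$. Since $\sum_{j\ge k}\delta_{j+1}\le2\delta_{k+1}$, it follows that
$$\lambda|\eta_k|\le|\xi_k|,\qquad\lambda\|Q_k\eta\|\ge\|Q_k\xi\|-2\delta_{k+1}. \tag{18}$$

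*Claim 2: If $\{m_k\}$ is bounded, then $\|R_\lambda\xi\|\le\kappa$ for all $\lambda>\sup_km_k$.* By (18), $|\eta_k|<\delta_k$ for all $k$. Let $h\in X^*$ be finitely supported. For all sufficiently small $t\ge0$ we have $\Psi_1(\eta+th)=0$, and hence $\Psi(\eta+th)=\Psi_2(\eta+th)$. The subgradient inequality gives $\langle h,v\rangle\le\kappa\|h\|$. Such $h$ are dense in $X^*$, so $\|v\|\le\kappa$.

*Claim 3: If $\{m_k\}$ is unbounded, then $\|R_\lambda\xi\|\le\kappa$ for arbitrarily large $\lambda$.* Suppose instead that $\|R_\lambda\xi\|>\kappa$ for all $\lambda\ge\Lambda$, where $\Lambda\ge1$. For these $\lambda$,
$$\Psi_1(\eta)\ge\Psi_2(\eta), \tag{19}$$
because otherwise $\Psi$ would coincide near $\eta$ with the $\kappa$-Lipschitz function $\Psi_2$.

Fix $\beta$ with $4^{-1/s}<\beta<\kappa$. Call an index $k$ a *record* if
$$k+1\ge\max\Big\{\frac3{\kappa-\beta},\frac1\beta\Big\}\qquad\text{and}\qquad m_k\ge\max\{\Lambda,m_1,\dots,m_{k-1}\}.$$
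Records exist because $\{m_k\}$ is unbounded. Let $k$ be a record, and take $\lambda=m_k\ge1$. Since $\lambda\delta_{k+1}=|\xi_k|/(k+1)$, inequality (18) gives
$$\lambda\Psi_2(\eta)\ge\kappa\|Q_k\xi\|-3\lambda\delta_{k+1}\ge\beta\|Q_k\xi\|>0.$$
For $j\le k$ we have $|\xi_j|\le\lambda\delta_j$. So (18) also gives
$$\lambda\Psi_1(\eta)\le\sup_{j\ge1}(|\xi_j|-\lambda\delta_j)\le\max_{j>k}|\xi_j|.$$
Let $l>k$ attain this maximum. By (19),
$$|\xi_l|\ge\beta\|Q_k\xi\|. \tag{20}$$
The index $l$ is again a record. Indeed, $m_l\ge m_j$ for $k<j\le l$ by the choice of $l$, and $m_l\ge\beta(k+1)m_k\ge m_k$ by (20).

Iterating, we obtain records $k_1<k_2<\cdots$ such that the positive numbers $\sigma_i=\|Q_{k_i}\xi\|^s$ satisfy
$$\sigma_{i+1}-\sigma_{i+2}\ge|\xi_{k_{i+1}}|^s\ge\beta^s\sigma_i.$$
A recurrence of this type underlies the optimal ratio $4$ in online bidding (see [7]), and it has no positive solution when $\beta^s>1/4$. To see this, put $\theta_i=\sigma_{i+1}/\sigma_i>0$. Then
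$$\theta_{i+1}\le1-\frac{\beta^s}{\theta_i}\le\theta_i-(2\beta^{s/2}-1),$$
by the arithmetic–geometric mean inequality. As $2\beta^{s/2}>1$, the numbers $\theta_i$ eventually become negative. This contradiction proves Claim 3.

The three claims establish the stated properties of $f$ and $A$. The assertion about reflexive spaces follows by letting $q\to\infty$. $\square$

The same example explains why density and genericity must be measured in the dual variable.

**Proposition 5.2.** *For the pair $(f,A)$ constructed above, $\operatorname{Res}^f_{\lambda A}(x)=0$ whenever $\|x\|\le1$ and $\lambda\ge2$, although $\rho(0)=1$. Hence Theorems 3.1(ii) and 3.2 become false if the topology of the variable $\nabla f(x)$ is replaced by the norm topology of $x$.*

**Proof.** The functional $\eta=\nabla f(x)/\lambda$ satisfies $|\eta_k|\le\|Q_k\eta\|\le\delta_{k+1}$ for every $k$. Hence $\Psi(\eta)=0=\min\Psi$, so $\eta\in A0$. Since $\nabla f(0)=0^*$, this means that $\nabla f(x)\in\nabla f(0)+\lambda A0$. $\square$
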